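# Training Linear SVM with Õ(N + √(d/λε)) Dot Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that trains a linear Support Vector Machine on $N$ samples in dimension $d$, to accuracy $\epsilon$, for the price of $\tilde O(N+\sqrt{d/\lambda\epsilon})$ dot products. Accelerated variance reduction has $N$ in place of $d$ under the square root. This replacement was known for least squares and nearly quadratic losses, but not for the hinge loss. The algorithm combines sampled lower bounds of the primal with an exact shrinking procedure, whose cost we bound for every training set. The result extends to all Lipschitz convex losses.

## 1 Introduction

Linear Support Vector Machines (SVMs) are often trained on many more samples than features. The cost of training is then conveniently counted in dot products, as a function of the number of samples $N$, the regularization parameter $\lambda$ and the accuracy $\epsilon$. Cutting planes methods [1,2] use $O(N/\lambda\epsilon)$ of them, and Pegasos [3] uses $\tilde O(1/\lambda\epsilon)$. Accelerated variance reduction [4,5] uses $\tilde O(N+\sqrt{N/\lambda\epsilon})$, which is better once $1/\lambda\epsilon$ exceeds $N$.

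This last bound still lets the price of accuracy grow with $N$. Yet, for data in general position, at most $d$ samples lie on the margin of the solution, and all other losses are locally linear. Shrinking tries to exploit this. Do and Artières [6] proposed an exact form of it in the primal, and on one dataset they observed fewer than $250N$ dot products over about 1500 iterations. Such savings come with no worst-case guarantee. Most samples may stay close to the margin throughout training, and the iterates may cross them many times.

We show that the savings can always be obtained: up to logarithmic factors, training costs $N+\sqrt{d/\lambda\epsilon}$ dot products. For instance, with $\lambda=1/N$ and $\epsilon=d/N$, the cost falls from $\tilde O(N\sqrt{N/d})$ to $\tilde O(N)$. Three ideas are involved.

**Lower bounds with a dead zone.** Each hinge is replaced by a lower bound that is linear in a zone around the margin. One integer counter per sample sets the slope and the zone. A polylogarithmic number of these lower bounds suffices.

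**Sampling with random kinks.** Samples with a narrow zone can be heavily subsampled. Samples with a wide zone are kept more often, but their kinks can be spread at random. As a result, only $\tilde O(d)$ kinks are close to any point.

**Shrinking along a short path.** A small penalty keeps the path of an accelerated method short, as measured by the change in the margins. Exact gradients are then maintained at a cost governed by the length of this path.

Section 2 states the result and reviews related work. Section 3 studies the lower bounds. Section 4 gives the algorithm and its analysis, and Section 5 treats other losses.

## 2 Preliminaries and Related Work

We absorb the labels into the samples $x_1,\dots,x_N\in\mathbb R^d$. We assume that $\|x_i\|\le1$ and that each $x_i$ has at most $q\ge1$ nonzero entries. For $\lambda,\epsilon\in(0,1]$ and $h(r)=\max(0,r)$, we minimize

$$f(w)=\frac\lambda2\|w\|^2+\frac1N\sum_i h(r_i(w)),\qquad r_i(w)=b_i-\langle x_i,w\rangle. \tag{1}$$

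The SVM has $b_i=1$, but we allow any $|b_i|\le2/\lambda$. The minimizer $w^*$ satisfies $\|w^*\|\le1/\lambda$, and we write $f^*=f(w^*)$. Arithmetic is exact. A *vector operation* is a dot product or a scaled addition in $\mathbb R^d$. We put

$$L=\lceil\log_2(48N/\lambda\epsilon)\rceil,\qquad n=\sqrt{d/\lambda\epsilon}.$$

The notation $\tilde O$ hides powers of $L$. *With high probability* means with probability at least $1-2^{-cL}$, for any prescribed constant $c$.

**Theorem 1.** *There is a randomized algorithm that, with probability at least $2/3$, returns $w$ with $f(w)\le f^*+\epsilon$ in time*

$$\tilde O\big(Nq+d\sqrt{d/\lambda\epsilon}\big).$$

*This is at most the cost of $\tilde O(N+\sqrt{d/\lambda\epsilon})$ vector operations.*

If $d>1/\lambda\epsilon$, stochastic subgradient descent [3] already meets this bound. From now on we assume $d\le1/\lambda\epsilon$, so that $d\le n$.

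Woodworth and Srebro [7] proved that $N+\sqrt{N/\lambda\epsilon}$ oracle calls are necessary for general finite sums when $1/\lambda\epsilon$ is large compared with $N$. Their instances have dimension at least of order $N$. Agarwal et al. [8] replaced $N$ by $d$ for least squares, and for losses whose second derivative is bounded above and away from zero. The hinge has neither property.

Interior point methods solve the related $\ell_1$ regression problem to high accuracy in time $\tilde O(Nd+d^{2.5})$ [9]. Our second term is below $d^{2.5}$ when $1/\lambda\epsilon<d^2$, and our first term benefits from sparsity. Recent work on the hard margin problem [10] reduces the number of full matrix-vector products, which remains polynomial in $1/\epsilon$.

Several of our tools are borrowed. From [6] we take lower bounds that keep some hinges and linearize the others, and shrinking that leaves the iterates unchanged. Our counters resemble multiplier methods [11] and Clarkson's reweighting [12]. The sampling uses Lewis weights [13] and a covering argument in the style of [14,15]. The inner iteration is that of [16] with an added penalty. Detecting changes by sketches over dyadic time windows comes from [17,9].

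## 3 Lower Bounds of the Hinge Loss

Fix a number of rounds $R$ and a scale $\mu>0$, and let $\omega=\mu/16R$. To an integer *counter* $k$ we associate

$$\alpha=\frac{2^k}{1+2^k},\qquad \beta=\min(\alpha,1-\alpha),\qquad s^+(k)=\begin{cases}2^{|k|}\mu&k\ge0\\2^{|k|}\omega&k<0\end{cases},\qquad s^-(k)=s^+(-k),$$

and the convex, 1-Lipschitz function

$$D(r)=(1-\alpha)\,h(r-4s^+)+\alpha\,h(-r-4s^-). \tag{2}$$

Since $\beta=1/(1+2^{|k|})$, we have

$$\alpha r+D(r)\le h(r),\qquad \beta|r|\le D(r)+4\mu,\qquad s^\pm\ge\frac{\omega}{2\beta}\ge\omega. \tag{3}$$

After a residual $r$ is observed, the counter follows the rule

$$k\leftarrow k+1\ \text{ if } r\ge s^+,\qquad k\leftarrow k-1\ \text{ if } r\le-s^-, \tag{4}$$

and is otherwise unchanged. A single lower bound $\alpha r+D(r)$ can be very loose, but a sequence of them is accurate on average.

**Lemma 1.** *Start from $k=0$ and apply (4) for $R$ rounds, with arbitrary scales $\mu_t$ and residuals $r_t$. If $\alpha_t,D_t$ are those in force during round $t$, then*

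$$\sum_{t=1}^R\frac{\alpha_tr_t+D_t(r_t)}{\mu_t}\ \ge\ h\Big(\sum_{t=1}^R\frac{r_t}{\mu_t}\Big)-4R.$$

*Proof.* Each term on the left is at least $-4\alpha s^-/\mu$. This is at least $-4$ when $k\le0$, and at least $-2^k/4R$ when $k>0$.

Let $K$ be the largest counter in force in any round. If $K\ge1$, some round had counter $K-1$ and $r\ge2^{K-1}\mu$, so its term is at least $2^{K-2}$. This pays for all rounds with a positive counter. In every case the left side is at least $-4R$.

Negating all residuals negates all counters and turns $\alpha r+D(r)$ into $\alpha r+D(r)-r$. The left side is therefore also at least $\sum_t r_t/\mu_t-4R$. $\square$

## 4 Algorithm

Let $\mu_t=(1-1/8L)^t\cdot3/\lambda$, and let $R$ be the first index with $\mu_R\le\epsilon$. Then $R=O(L^2)$ and $\mu_R\ge\epsilon/2$. Set $\delta=\epsilon/32RN$. Each sample has its own counter, which in round $t$ defines $\alpha_i,\beta_i,s_i^\pm,D_i$ at scale $\mu=\mu_t$. We omit the index $t$ when the round is fixed.

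> **Algorithm 1.** Outer loop
>
> 1. $w_0\leftarrow0$, and $k_i\leftarrow0$ for all $i$
> 2. **for** $t=1,\dots,R$ **do**
> 3. &emsp; draw a set $S$ and random kinks, and form $\hat g_t$ (Sect. 4.1)
> 4. &emsp; find $w_t$ within distance $\delta$ of $\tilde w_t=\operatorname{argmin}\hat g_t$ (Sects. 4.3, 4.4)
> 5. &emsp; update every $k_i$ by (4) with $r=r_i(w_t)$
> 6. **return** $\bar w=Z^{-1}\sum_t w_t/\mu_t$, where $Z=\sum_t1/\mu_t$

### 4.1 Sampling the Lower Bound

By (3), the following function $g_t$ is a lower bound of $f$:

$$g_t=A+D,\qquad A(w)=\frac\lambda2\|w\|^2+\frac1N\sum_i\alpha_ir_i(w),\qquad D(w)=\frac1N\sum_iD_i(r_i(w)).$$

We keep $A$ and sample $D$. Put $a_i=\beta_ix_i/N$ and, for positive weights $\tau$,

$$G(\tau)=\sum_i\frac{a_ia_i^T}{\tau_i}+\frac{\lambda\mu}{d}I.$$

**Lemma 2.** *In time $\tilde O((N+n)q)$ one can compute, with high probability, weights such that*

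$$a_i^TG(\tau)^{-1}a_i=O(\tau_i^2),\qquad\sum_i\tau_i=O(d),\qquad\frac{\beta_id}N\le\tau_i=O\Big(\frac{\beta_in}N\Big). \tag{5}$$

*Proof.* We use the following result of [8]. If $B$ has $m$ rows, $d$ columns and at most $q$ nonzeros per row, then least squares with matrix $B$ is solved to relative accuracy $\delta'$ in time $(m+\sqrt{d\kappa})\,q\log(1/\delta')$, up to logarithmic factors. Here $\kappa=\operatorname{tr}(B^TB)/\lambda_{\min}(B^TB)$. Repetition makes the success probability high.

Following [13], define $T(\tau)_i=\max\big(\beta_id/N,\ (a_i^TG(\tau)^{-1}a_i)^{1/2}\big)$. If two weight vectors agree within a factor $c$, their images agree within $\sqrt c$. Hence $T$ has a fixed point.

At the fixed point, $\tau_i\le\beta_id/N+a_i^TG^{-1}a_i/\tau_i$, and these bounds sum to at most $2d$. Also $a_i^TG^{-1}a_i\le\|a_i\|^2d/\lambda\mu\le2(\beta_in/N)^2$. Thus the fixed point satisfies (5).

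Start from $\tau_i=\beta_id/N$ and iterate $T$, evaluating each square root within a factor 2. After $O(\log L)$ iterations we are within a factor 5 of the fixed point, which suffices.

To evaluate $T$, write $G=B^TB$, where $B$ has the rows $a_i/\sqrt{\tau_i}$ and $d$ scaled coordinate vectors. Since $\tau_i\ge\beta_id/N$, we have $\kappa\le1/\lambda\mu+d=O(1/\lambda\epsilon)$. For a standard Gaussian right-hand side, the least squares solution has law $\mathcal N(0,G^{-1})$. So $O(L)$ solutions, each computed to accuracy $2^{-O(L)}$, estimate every $a_i^TG^{-1}a_i$ within a factor 2. $\square$

For a large absolute constant $C_0$, put each $i$ in $S$ independently with probability

$$p_i=\min(1,\ C_0L^3\tau_i/\beta_i).$$

By (5),

$$1/N\le p_i=\tilde O(n/N),\qquad\sum_ip_i\beta_i=\tilde O(d). \tag{6}$$

Let $\xi_i=\mathbf 1[i\in S]/p_i$ and $\hat D(w)=\frac1N\sum_i\xi_iD_i(r_i(w))$.

Next draw independent *kinks* $\kappa_i^\pm$, uniform in $[2s_i^\pm,3s_i^\pm]$. Let $\sigma(r)$ equal $0$ for $r\le0$, $r^2/2\omega$ on $[0,\omega]$, and $r-\omega/2$ beyond. Define

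$$\phi_i(r)=(1-\alpha_i)\sigma(r-\kappa_i^+)+\alpha_i\sigma(-r-\kappa_i^-),\qquad \hat g_t(w)=A(w)+\frac9{8N}\sum_i\xi_i\phi_i(r_i(w)). \tag{7}$$

Each $\phi_i$ is convex and $(1/\omega)$-smooth, with $\phi_i\ge D_i$, $\phi_i(0)=0$ and $-\alpha_i\le\phi_i'\le1-\alpha_i$. Since $\xi_i\le N$, stationarity gives $\|\tilde w\|\le3N/\lambda$.

We measure the error of the slopes at the optimum by

$$\psi_i=h(r_i^*)-\alpha_ir_i^*,\qquad\Psi=\frac1N\sum_i\psi_i,\qquad\text{where } r_i^*=r_i(w^*).$$

Thus $\psi_i\ge0$, $A(w^*)=f^*-\Psi$ and $D(w^*)\le\Psi$. In the next two lemmas, expectations are over $S$ and the kinks.

**Lemma 3.** $\ \mathbb E[D(\tilde w)-\hat D(\tilde w)]\le\frac1{18}\,\mathbb E\big[D(\tilde w)+\Psi+\lambda\|\tilde w-w^*\|^2+\mu\big].$

*Proof.* Let $X=D-\hat D$. For $\rho\ge\Psi+\mu$, the set

$$U_\rho=\{w: D(w)\le\rho,\ \lambda\|w-w^*\|^2\le\rho\}$$

contains $w^*$. We first show that, with high probability,

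$$\sup_{w\in U_\rho}|X(w)-X(w^*)|\le\rho/72. \tag{8}$$

Let $\|v\|_\tau=\max_i|\langle a_i,v\rangle|/\tau_i$. If $v$ is a difference of two points of $U_\rho$, then $\sum_i|\langle a_i,v\rangle|\le10\rho$ by (3). Therefore

$$v^TGv\le10\rho\|v\|_\tau+4\rho^2/d. \tag{9}$$

By (5), $\|v\|_\tau^2=O(v^TGv)$. So the $\|\cdot\|_\tau$-diameter of $U_\rho$ is at most $C_1\rho$, for an absolute constant $C_1$.

We build nested partitions $\mathcal P_j$ of $U_\rho$ into cells of diameter at most $C_12^{-j}\rho$, starting from $\mathcal P_0=\{U_\rho\}$. Each cell of $\mathcal P_j$ needs only $\exp(O(2^jL))$ children:

- If $2^j>d$, a volume argument gives $9^d$ children.
- If $2^j\le d$, then by (9) the cell lies in a $G$-ball of radius $r=O(2^{-j/2}\rho)$. The dual Sudakov inequality [18] covers such a ball by $\exp(O(r^2\ell^2/\eta^2))$ balls of $\|\cdot\|_\tau$-radius $\eta$, where $\ell=\mathbb E\|G^{-1/2}\zeta\|_\tau$ and $\zeta$ is standard Gaussian. Here $\ell^2=O(L)$ by (5), and we take $\eta=C_12^{-j-2}\rho$.

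It follows that $\log|\mathcal P_j|=O(2^jL)$. Choose a representative in each cell, with $w^*$ for $\mathcal P_0$.

Let $w,w'$ lie in one cell of $\mathcal P_j$. Then $X(w)-X(w')$ is a sum of $N$ independent centered terms. Those with $p_i=1$ vanish. The others are bounded by

$$\frac{|\langle x_i,w-w'\rangle|}{Np_i}\le e_j:=\frac{C_12^{-j}\rho}{C_0L^3}.$$

The total variance is at most $e_j(D(w)+D(w'))\le2\rho e_j$. By Bernstein's inequality and a union bound, with high probability every increment between the representatives of a parent and a child, for $j<L$, is $O(\rho/L\sqrt{C_0})$. Within a cell of $\mathcal P_L$, the function $X$ varies by at most $Ne_L\le C_1\rho/C_0$. Summing along a chain proves (8) for large $C_0$.

Now apply (8) with $\rho=2^j(\Psi+\mu)$ for $j=0,\dots,O(L)$. Let $H$ be the quantity in brackets on the right side of the lemma. One of these sets contains $\tilde w$ and has $\rho\le2H$. Hence $X(\tilde w)-X(w^*)\le H/36$ with high probability. This difference is always at most $2^{O(L)}$, so the failure event contributes at most $\mu/36$ to its expectation. Finally, $\mathbb EX(w^*)=0$. $\square$

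The counters are updated on all samples, while $\tilde w$ is fitted on $S$ only. The next lemma compares the two.

**Lemma 4.** *If $\chi:\mathbb R\to[0,\infty)$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, then $\mathbb E[\xi_i\chi(r_i(\tilde w))]\le\mathbb E[\chi(r_i(\tilde w))]$.*

*Proof.* Fix the kinks and the membership of every other sample. Let $w^1,w^0$ be the minimizers with and without $i$, and let $r^1,r^0$ be the corresponding residuals of $i$. Strong convexity of the objective without $i$ gives

$$\frac9{8Np_i}\,\phi_i'(r^1)(r^0-r^1)\ge\lambda\|w^1-w^0\|^2.$$

If $\phi_i'(r^1)=0$, then $r^1=r^0$. Otherwise $\phi_i'(r^1)$ has the sign of $r^1$. In both cases $r^1$ lies between $0$ and $r^0$, so $\chi(r^1)\le\chi(r^0)$. The two conditional expectations in question are $\chi(r^1)$ and $p_i\chi(r^1)+(1-p_i)\chi(r^0)$. $\square$

### 4.2 Convergence Analysis

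**Theorem 2.** *Suppose that (5) and $\|w_t-\tilde w_t\|\le\delta$ hold in every round. Then*

$$Z\,\mathbb E[f(\bar w)-f^*]+\sum_{t=1}^R\frac{\mathbb E\big[D_t(\tilde w_t)+\lambda\|\tilde w_t-w^*\|^2\big]}{16\mu_t}\le6R. \tag{10}$$

*Proof.* We use the potential

$$\Phi=\frac1N\sum_i|r_i^*|\,\ln\big(1+2^{-k_i\operatorname{sign}(r_i^*)}\big),$$

and write $\Phi_t$ for its value at the start of round $t$. Initially $\Phi_1\le\mu_0$.

We have $\|w_t\|\le4N/\lambda$ and $|r_i(w_t)|\le6N/\lambda$. Raising $|k_i|$ from $j$ to $j+1$ requires $|r_i(w_t)|\ge2^j\epsilon/2$, so always $|k_i|\le L-1$. For such counters, $\ln(1+2^k)\le2L\cdot2^k/(1+2^k)$. Hence

$$\Phi_t\le2L\Psi_t. \tag{11}$$

Fix a round and write $\tilde r_i=r_i(\tilde w)$. Let $\chi_i=1$ if $r_i^*>0$ and $\tilde r_i\ge2s_i^+$, or if $r_i^*<0$ and $\tilde r_i\le-2s_i^-$. Let $\chi_i=0$ otherwise, and put $\Psi^+=\frac1N\sum_i\psi_i\chi_i$. Since $\delta\le\omega$, a counter with $\chi_i=1$ moves in the direction of the sign of $r_i^*$.

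Suppose $r_i^*<0$, so that $\psi_i=\alpha_i|r_i^*|$. Decreasing $k_i$ changes its logarithm in $\Phi$ by $\ln(1-\alpha_i/2)\le-\alpha_i/2$. Increasing $k_i$ changes it by $\ln(1+\alpha_i)\le\alpha_i$. The case $r_i^*>0$ is symmetric, and so

$$\Phi_{t+1}\le\Phi_t+\Psi-\tfrac32\Psi^+. \tag{12}$$

Now take the dot product of $\nabla\hat g_t(\tilde w)=0$ with $w^*-\tilde w$. As $A$ is quadratic,

$$A(\tilde w)+\frac\lambda2\|\tilde w-w^*\|^2+\frac9{8N}\sum_i\xi_i\phi_i'(\tilde r_i)\tilde r_i=f^*-\Psi+\frac9{8N}\sum_i\xi_i\phi_i'(\tilde r_i)r_i^*.$$

On the left, $\phi_i'(\tilde r_i)\tilde r_i\ge\phi_i(\tilde r_i)\ge D_i(\tilde r_i)$. On the right, $\phi_i'(\tilde r_i)r_i^*\le\psi_i\chi_i$. Take expectations given the past, and apply Lemma 3 on the left and Lemma 4 on the right. With (12), this yields

$$\begin{aligned}\mathbb E\Big[g_t(\tilde w)-f^*+\frac{D(\tilde w)+\lambda\|\tilde w-w^*\|^2}{16}\Big]&\le-\frac{15}{16}\Psi+\frac98\,\mathbb E\Psi^++\frac{\mu_t}{16}\\&\le\frac34\Big(\Phi_t-\frac\Psi4-\mathbb E\Phi_{t+1}\Big)+\frac{\mu_t}{16}.\end{aligned}$$

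By (11), $\Phi_t-\Psi/4\le(\mu_t/\mu_{t-1})\Phi_t$. After division by $\mu_t$, the right sides therefore telescope in expectation, to at most $3/4+R/16$.

On the ball of radius $4N/\lambda$, the function $g_t$ is $5N$-Lipschitz, so $g_t(w_t)\le g_t(\tilde w_t)+\mu_t$. Lemma 1 for each sample, together with convexity of the regularizer, gives

$$\sum_t\frac{g_t(w_t)}{\mu_t}\ge Zf(\bar w)-4R.$$

Combining these bounds proves (10). $\square$

### 4.3 Minimizing the Sampled Function

Fix a round. If $S$ is empty, $\tilde w$ is explicit. Otherwise write $\hat g_t(w)=\frac\lambda2\|w\|^2+F(w)$, where $F$ is an affine function plus $\sum_{i\in S}c_if_i$, with $c_i=9/8Np_i$ and $f_i=\phi_i\circ r_i$. Let

$$c_S=\sum_{i\in S}c_i,\qquad\beta_S=\sum_{i\in S}\beta_i,\qquad\Lambda=c_S/\omega.$$

Then $F$ is $\Lambda$-smooth. We define a penalty and the corresponding seminorm by

$$V(w)=\sum_{i\in S}\frac{\beta_i|r_i(w)|}\omega,\qquad|v|_S=\sum_{i\in S}\frac{\beta_i|\langle x_i,v\rangle|}\omega.$$

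For a parameter $\Pi=\tilde O(1)$ fixed in Sect. 4.4, call the round *regular* if

$$c_S\le\Pi,\quad\beta_S\le\Pi d,\quad\max\big(|S|,V(w_{t-1}),V(\tilde w)\big)\le\Pi n,\quad\|w_{t-1}-\tilde w\|^2\le\rho_0^2:=\frac{\Pi\mu}\lambda. \tag{13}$$

The method below needs the full gradient $\nabla F$ only at certain points, which we call *anchors*.

**Lemma 5.** *In a regular round, a point within distance $\delta$ of $\tilde w$ is found with probability at least $1-1/100R$ in $O(L)$ stages. Each stage uses $\tilde O(n)$ vector operations and the gradients of $F$ at anchors $u_0,\dots,u_J$ of norm $2^{O(L)}$, where*

$$J=\tilde O(n/d),\qquad\mathbb E\sum_{j=1}^J|u_j-u_{j-1}|_S=\tilde O(n).$$

*Proof.* Let $B=32R\Pi^2n$. By (13), $B$ bounds $V(w_{t-1})$, $V(\tilde w)$ and $\rho_0\beta_S/(\omega\sqrt d)$. Write $\mathrm{gap}(w)=\hat g_t(w)-\hat g_t(\tilde w)$.

A stage starts from points $u_0,z$ with $\mathbb E\,\mathrm{gap}(u_0)\le\Gamma$ and $\mathbb E\|z-\tilde w\|^2\le\rho^2\le\rho_0^2$. Its parameters are

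$$\theta=\min\Big(\frac12,\sqrt{\frac{d\Gamma}{6\Lambda\rho^2}}\Big),\qquad\eta=\frac{\theta\rho^2}{d\Gamma},\qquad J=\lceil6/\theta\rceil,\qquad\gamma=\frac\Gamma{8B}.$$

Epoch $j$ has anchor $u=u_{j-1}$ and makes $d$ steps. In each step, draw $i,i'\in S$ with probabilities $c_i/c_S$ and $\beta_{i'}/\beta_S$. Put $y=u+\theta(z-u)$ and

$$e=\nabla F(u)+c_S(\nabla f_i(y)-\nabla f_i(u)),\qquad e'=-\frac{\gamma\beta_S}\omega\operatorname{sign}(r_{i'}(z))\,x_{i'}.$$

Then replace $z$ by $z^+=(z-\eta(e+e'))/(1+\eta\lambda)$. The next anchor is $u_j=(1-\theta)u+\theta\bar z_j$, where $\bar z_j$ is the mean of the $d$ points $z^+$. The stage returns the mean of $u_1,\dots,u_J$.

Consider one step. Put $\Delta=z^+-z$ and $y^+=y+\theta\Delta$. The point $z^+$ is a proximal step, so

$$\langle e+e',z^+-\tilde w\rangle+\frac\lambda2(\|z^+\|^2-\|\tilde w\|^2)\le\frac{\|z-\tilde w\|^2-\|z^+-\tilde w\|^2-\|\Delta\|^2}{2\eta}.$$

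Let $Q=F(u)-F(y)-\langle\nabla F(y),u-y\rangle$. Smoothness of the $f_i$ gives $\mathbb E\|e-\nabla F(y)\|^2\le2\Lambda Q$. By smoothness of $F$ and Young's inequality,

$$\mathbb EF(y^+)\le F(y)+\theta\,\mathbb E\langle e,\Delta\rangle+\frac Q2+\frac32\Lambda\theta^2\,\mathbb E\|\Delta\|^2.$$

Since $\mathbb Ee=\nabla F(y)$, convexity gives

$$F(y)+\theta\,\mathbb E\langle e,\tilde w-z\rangle\le(1-\theta)(F(u)-Q)+\theta F(\tilde w).$$

The vector $e'$ is an unbiased subgradient of $\gamma V$ at $z$. Both $\|e'\|$ and the Lipschitz constant of $\gamma V$ are at most $M=\gamma\beta_S/\omega\le\Gamma\sqrt d/8\rho$. As $2M\|\Delta\|\le4\eta M^2+\|\Delta\|^2/4\eta$, we get

$$\mathbb E\langle e',z^+-\tilde w\rangle\ge\gamma\,\mathbb EV(z^+)-\gamma B-4\eta M^2-\frac{\mathbb E\|\Delta\|^2}{4\eta}.$$

Combine these four inequalities with convexity of the regularizer. The terms in $Q$ and $\|\Delta\|^2$ have nonpositive coefficients, because $\theta\le1/2$ and $\eta\theta\Lambda\le1/6$. Also $\gamma B+4\eta M^2\le\Gamma/4$. Therefore

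$$\mathbb E[\mathrm{gap}(y^+)+\theta\gamma V(z^+)]\le(1-\theta)\,\mathrm{gap}(u)+\theta\,\frac{\|z-\tilde w\|^2-\mathbb E\|z^+-\tilde w\|^2}{2\eta}+\frac{\theta\Gamma}4.$$

Averaging within each epoch and summing over the epochs gives

$$\frac1J\sum_{j=1}^J\mathbb E[\mathrm{gap}(u_j)+\gamma V(\bar z_j)]\le\frac\Gamma{\theta J}+\frac{\rho^2}{2\eta dJ}+\frac\Gamma4\le\frac\Gamma2.$$

So the stage halves $\Gamma$. Since $\theta J\le7$, it also satisfies $\theta\sum_j\mathbb EV(\bar z_j)\le28B$.

By convexity, the expected value of $V$ at each anchor and at the output is at most $\mathbb EV(u_0)+28B$. Over $O(L)$ stages it remains $O(LB)$. The bound on the path follows from

$$|u_j-u_{j-1}|_S\le\theta\big(V(\bar z_j)+V(u_{j-1})\big).$$

The first stage uses $u_0=w_{t-1}$ and $\Gamma=(\Lambda+\lambda)\rho_0^2/2$. Later stages take the preceding output as $u_0$. While $2\Gamma\ge\lambda\rho_0^2$, use $z=w_{t-1}$ and $\rho=\rho_0$. Afterwards use $z=u_0$ and $\rho^2=2\Gamma/\lambda$, as strong convexity permits.

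In both cases $\rho^2\le2\Gamma/\lambda$, so $J=O(1+\sqrt{\Lambda/\lambda d})=\tilde O(n/d)$. After $O(L)$ stages $\Gamma\le\lambda\delta^2/200R$, and Markov's inequality gives the required distance. Lastly, $\|z^+\|\le\max(\|z\|,\|e+e'\|/\lambda)$, so all iterates have norm $2^{O(L)}$. $\square$

### 4.4 Shrinking and Total Complexity

It remains to compute the gradients at the anchors. For $i\in S$, let

$$m_i(w)=\max\Big(\omega,\ \min\big(|r_i(w)-\kappa_i^+|,\ |r_i(w)+\kappa_i^-|\big)\Big).$$

To *refresh* $i$ at $w$ means to update its contribution to the stored gradient and to store $m_i=m_i(w)$. Let $K=\lfloor\log_2J\rfloor+1$.

> **Algorithm 2.** Exact shrinking
>
> 1. refresh every $i\in S$ at $u_0$
> 2. **for** $j=1,\dots,J$ **do**
> 3. &emsp; mark every $i$ with $m_i\le2\omega$
> 4. &emsp; for each power $2^l$ dividing $j$, mark every $i$ with $|\langle x_i,u_j-u_{j-2^l}\rangle|\ge m_i/4K$
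> 5. &emsp; refresh the marked samples at $u_j$, clear the marks, and output the stored gradient

**Lemma 6.** *Given $S$, with high probability Algorithm 2 returns the exact gradients at the anchors of a stage of Lemma 5, using*

$$\tilde O\Big(|S|+J(d+\beta_S)+\sum_j|u_j-u_{j-1}|_S\Big)$$

*vector operations.*

*Proof.* The time since the last refresh of $i$ splits into at most $2K$ dyadic intervals, each of which was tested in line 4. So the residual of $i$ has moved by less than $m_i/2$. An unmarked sample has $m_i>2\omega$, so its residual has remained in an interval where $\phi_i'$ is constant. This proves exactness. It also shows that $m_i(u_j)\le\frac32m_i$ after step $j$.

We keep the samples of line 3 in a list. For line 4, we place $S$ at the leaves of a balanced binary tree. Each node stores $O(L)$ vectors $\sum_i\zeta_ix_i/m_i$, summed over its leaves, with independent standard Gaussian coefficients for each vector. Building the tree costs $\tilde O(|S|)$ vector operations, and a refresh costs $\tilde O(1)$.

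For a displacement $v$, the stored vectors estimate $\sum_i\langle x_i,v\rangle^2/m_i^2$ over a node within a factor 2, with high probability. We descend from a node whenever the estimate is at least $1/32K^2$, and we test leaves exactly. The sequence of anchors and refreshes specified by Algorithm 2 does not depend on the Gaussian coefficients. A union bound along this sequence therefore shows that all estimates are valid.

Every node from which we descend has $\sum_i\min(1,|\langle x_i,v\rangle|/m_i)\ge1/8K$, and nodes of equal depth have disjoint leaves. Hence one test at step $j$, the refreshes it causes, and those of line 3 together cost $\tilde O(1+Y(u_{j-1},v))$, where

$$Y(w,v)=\sum_{i\in S}\min\Big(1,\frac{\omega+|\langle x_i,v\rangle|}{m_i(w)}\Big).$$

We bound $Y$ using the randomness of the kinks. For fixed $r$, and $\kappa$ uniform on an interval of length $s\ge\omega$,

$$\mathbb E\frac1{\max(\omega,|r-\kappa|)}\le\frac{2+2\ln(s/\omega)}s.$$

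By (3), $\mathbb EY(w,v)=O(L)(\beta_S+|v|_S)$ for fixed $w,v$. The terms of $Y$ are independent, lie in $[0,1]$, and are $(1/\omega)$-Lipschitz in each of $w$ and $v$. The pairs of norm $2^{O(L)}$ have an $(\omega/N)$-net of size $2^{O(dL)}$. Chernoff's bound on this net gives, with high probability and for all such pairs at once,

$$Y(w,v)=O(L)\,(d+\beta_S+|v|_S).$$

In particular the bound holds at the anchors, even though they depend on the kinks. There are at most $2J$ tests, and their displacements have total seminorm at most $K\sum_j|u_j-u_{j-1}|_S$. $\square$

*Proof of Theorem 1.* We stop the procedure of line 4 in Algorithm 1 if it exceeds a budget of $\tilde O(n)$ vector operations. For the analysis, consider a corrected run. Weights violating (5) are replaced by the fixed point of Lemma 2, and a missing or inaccurate $w_t$ is replaced by $\tilde w_t$. Theorem 2 applies to this run, which agrees with the actual run until the first correction.

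We check that the quantities in (13) have the right size in expectation. First, $\mathbb Ec_S=9/8$, and (6) gives $\mathbb E\beta_S=\tilde O(d)$ and $\mathbb E|S|=\tilde O(n)$. Next, (10) and (3) give

$$\lambda\,\mathbb E\|\tilde w_t-w^*\|^2=O(R\mu_t),\qquad\frac1N\sum_i\mathbb E\big[\beta_i|r_i(\tilde w_t)|\big]=O(R\mu_t). \tag{14}$$

The first bound, for rounds $t-1$ and $t$, yields $\mathbb E\|w_{t-1}-\tilde w_t\|^2=O(R\mu_t/\lambda)$. Lemma 4 with $\chi(r)=|r|$, together with (6) and the second bound, yields $\mathbb EV(\tilde w_t)=\tilde O(n)$.

The point $w_{t-1}$ is fixed before $S$ is drawn, and each $\beta_i$ at most doubles between rounds. So (14) for round $t-1$ yields $\mathbb EV(w_{t-1})=\tilde O(n)$. For $t=1$, we use instead $|r_i(0)|\le\mu_1$ and $\|w^*\|^2\le\mu_1/\lambda$.

By Markov's inequality, a suitable $\Pi=\tilde O(1)$ makes each round regular with probability at least $1-1/100R$. With a suitable budget, Lemmas 2, 5 and 6 and Markov's inequality on the path length bound the probability of any correction by $1/10$. Since $Z\ge1/\epsilon$, (10) gives $f(\bar w)-f^*\le60R\epsilon$ with probability at least $9/10$ in the corrected run.

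A round takes time $\tilde O((N+n)q)$ for the weights, the linear part of $A$ and the counters. It takes time $\tilde O(nd)$ for the minimization. There are $R=O(L^2)$ rounds. Running the algorithm with $\epsilon/CL^2$ in place of $\epsilon$, for a large constant $C$, proves the theorem. $\square$

## 5 Extension to Other Losses

A Lipschitz convex loss is close to an average of many hinges. These hinges can be handled implicitly, because the sampling probabilities depend on the offsets $b_i$ only through the counters.

**Theorem 3.** *Theorem 1 holds for $\frac\lambda2\|w\|^2+\frac1N\sum_i\ell_i(\langle x_i,w\rangle)$ whenever each $\ell_i$ is convex and 1-Lipschitz, with a subgradient $\ell_i'$ computable in constant time.*

*Proof.* Let $U=3/\lambda$ and $m=\lceil36/\lambda\epsilon\rceil$. Take a grid of spacing $U/m$ on $[-U,U]$. For $j=1,\dots,m$, let $b_{ij}^+$ be the least grid point with $\ell_i'\ge j/m$, or $U$ if there is none. Let $b_{ij}^-$ be the greatest grid point with $\ell_i'\le-j/m$, or $-U$ if there is none. Each can be found by bisection. Put

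$$\tilde\ell_i(u)=\frac1m\sum_{j=1}^m\big[h(u-b_{ij}^+)+h(b_{ij}^--u)\big].$$

On a grid cell $(u_0,u_1)$, the slopes of $\tilde\ell_i$ and $\ell_i$ differ by at most $2/m+\ell_i'(u_1)-\ell_i'(u_0)$. Hence $\tilde\ell_i-\ell_i$ varies by at most $6U/m\le\epsilon/2$ on $[-U,U]$.

Both losses are 1-Lipschitz. So the original minimizer and every $\epsilon/2$-solution of the new problem have norm at most $U$, and any such solution is an $\epsilon$-solution of the original problem. Half of the new objective has the form (1), with regularization $\lambda/2$ and $2Nm$ hinges. This changes $L$ by only a constant factor.

For a fixed sample and sign, the $m$ hinges share one vector, and their residuals are monotone in $j$. We store their counters as runs of equal values. For each of the $O(L)$ possible values, rule (4) introduces at most two cut points per round, which we find by bisection. There are thus $O(LR)$ runs per sample and sign, and $\tilde O(N)$ in all.

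All hinges of a run share $\alpha$, $a$, $\tau$ and $p$. In Lemma 2 and in the linear part of $A$, a run is therefore one scaled row. We sample from it by geometric jumps, and compute offsets and kinks for the selected hinges. Every step whose cost was proportional to $2Nm$ now takes time $\tilde O(Nq)$, and the other steps are unchanged. $\square$

## 6 Conclusion

We showed that the dimension can replace the number of samples in the accelerated training bound for linear SVMs, and for all linear models with a Lipschitz convex loss. After subsampling and spreading the kinks, exact shrinking supplies each full gradient for $\tilde O(d)$ vector operations on average, on every training set. The analysis assumes exact arithmetic and carries large logarithmic factors, so we make no claim about practical speed. We also do not prove a matching lower bound.

## References

1. Joachims, T.: Training linear SVMs in linear time. In: KDD (2006)
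2. Teo, C.H., Le, Q.V., Smola, A., Vishwanathan, S.V.N.: A scalable modular convex solver for regularized risk minimization. In: KDD (2007)
3. Shalev-Shwartz, S., Singer, Y., Srebro, N.: Pegasos: Primal estimated sub-gradient solver for SVM. In: ICML (2007)
4. Shalev-Shwartz, S., Zhang, T.: Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Mathematical Programming 155 (2016)
5. Allen-Zhu, Z.: Katyusha: The first direct acceleration of stochastic gradient methods. In: STOC (2017)
6. Do, T.-M.-T., Artières, T.: A fast method for training linear SVM in the primal. In: ECML PKDD (2008)
7. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)
8. Agarwal, N., Kakade, S., Kidambi, R., Lee, Y.T., Netrapalli, P., Sidford, A.: Leverage score sampling for faster accelerated regression and ERM. In: ALT (2020)
9. van den Brand, J., Lee, Y.T., Liu, Y.P., Saranurak, T., Sidford, A., Song, Z., Wang, D.: Minimum cost flows, MDPs, and ℓ1-regression in nearly linear time for dense instances. In: STOC (2021)
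10. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
11. Ben-Tal, A., Zibulevsky, M.: Penalty/barrier multiplier methods for convex programming problems. SIAM Journal on Optimization 7 (1997)
12. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM 42 (1995)
13. Cohen, M.B., Peng, R.: ℓp row sampling by Lewis weights. In: STOC (2015)
14. Bourgain, J., Lindenstrauss, J., Milman, V.: Approximation of zonoids by zonotopes. Acta Mathematica 162 (1989)
15. Jambulapati, A., Lee, J.R., Liu, Y.P., Sidford, A.: Sparsifying generalized linear models. In: STOC (2024)
16. Zhou, K., Shang, F., Cheng, J.: A simple stochastic variance reduced algorithm with fast convergence rates. In: ICML (2018)
17. van den Brand, J., Lee, Y.T., Sidford, A., Song, Z.: Solving tall dense linear programs in nearly linear time. In: STOC (2020)
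18. Ledoux, M., Talagrand, M.: Probability in Banach Spaces, Sect. 3.3. Springer (1991)
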